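# A Short Convergence Proof for Alignment-Agnostic Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment-agnostic canonical correlation analysis (AA CCA) learns from mispaired data by solving a sequence of generalized eigenproblems. Its main theoretical guarantee, Proposition 2 of Sahbi (arXiv:1812.09280), asserts that this sequence converges geometrically to a unique solution when the weight of the context term is small. However, that proposition is false as printed.

In this paper, we give a short, self-contained proof of the corrected statement. In the metric defined by the covariance matrices, one iteration is a rescaled convex projection followed by a self-adjoint linear map and a translation, and the contraction property follows at once. There are two corrections: the constant needs absolute values, and the entry-wise error bound needs a condition number. Two-dimensional examples show that neither can be omitted. For whitened data only the first is needed, and we obtain the error bound in its printed form.

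## 1 Introduction

Many learning methods are computed by freezing part of a nonlinear problem, solving what remains, and repeating. Their output is well defined only if this process has a limit. Canonical correlation analysis (CCA) [1] needs no such process when its two views are correctly paired, but variants designed for unreliable or missing pairings generally do [2]–[5]. Among them, Sahbi's AA CCA [2], [3] combines soft pairings with a context regularizer, in the spirit of context-dependent kernels [6].

The only convergence proof for AA CCA known to us is the one in [2]. It expands the difference of two iterates entry by entry, aiming at a contraction in the entry-wise $L_1$-norm. The iteration need not contract in that norm. Under the printed hypothesis, uniqueness, convergence and the error bound can each fail. The literal statement therefore has no proof, and what we prove is a corrected statement.

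Our argument replaces the entry-wise expansion with two observations. First, the eigenproblem enters the iteration only through a polar factor, which is a rescaled projection onto a convex set. Second, the context term is self-adjoint in the same metric, so its norm is bounded by any bound on its eigenvalues.

Several ingredients are known. Iterating a polar factor is the generalized power method [7], [8], which Ling [9] analyzes by contraction for a Procrustes problem. Our Proposition 1 is a perturbation bound of Chen and Li (see [10, Theorem 1.2]), and it also follows from [11, Theorem 1.1]. We reprove it in a few lines by the textbook argument that convex projections are nonexpansive [12]. Our contribution is the reduction of AA CCA to these ideas, the corrected statement, and the counterexamples.

Section 2 recalls the iteration and states the results. Section 3 gives the counterexamples, Section 4 concludes, and the appendix proves the main proposition.

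## 2 Canonical Correlation Analysis

Let $U$ and $V$ be centered data matrices with $d_u$ and $d_v$ rows, and let a prime denote transposition. The covariances $C_{rr}=UU'$ and $C_{tt}=VV'$ are assumed invertible. We write $\|X\|_1$ and $\|X\|_\infty$ for the sum and the maximum of the absolute values of the entries of $X$. The Frobenius and spectral norms are $\|X\|_F$ and $\|X\|_2$.

### 2.1 Alignment Agnostic CCA

A matrix $K\in\mathbb R^{d_v\times d_u}$ determines transformations $P_r,P_t$ through

$$
K'C_{tt}^{-1}KP_r=C_{rr}P_r\Gamma^2,\qquad P_r'C_{rr}P_r=I,\qquad P_t=C_{tt}^{-1}KP_r\Gamma^{-1}. \tag{1}
$$

Here $\Gamma=\operatorname{diag}(\gamma_i)$ with $\gamma_1\ge\gamma_2\ge\dots>0$, and the $\gamma_i^2$ are all the positive generalized eigenvalues, with multiplicity.

Given an affinity matrix $D$, adjacency matrices $W_u^c,W_v^c$ for finitely many neighbor types $c$, and a weight $\beta\ge0$, put

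$$
\begin{aligned}
\Psi(K)=VDU'&+\beta\sum_c VW_v^cV'\,P_tP_r'\,U(W_u^c)'U'\\
&+\beta\sum_c V(W_v^c)'V'\,P_tP_r'\,UW_u^cU'.
\end{aligned}\tag{2}
$$

A *solution* of AA CCA is a pair $(P_r,P_t)$ obtained by (1) from a fixed point of $\Psi$. The algorithm iterates $K^{(\tau+1)}=\Psi(K^{(\tau)})$, starting from standard CCA, that is, from $K^{(0)}=VU'$. Our positive results allow other starting points too.

Following [2], set

$$
\begin{aligned}
E_c&=VW_v^cV'C_{tt}^{-1},& F_c&=UW_u^cU'C_{rr}^{-1},\\
G_c&=V(W_v^c)'V'C_{tt}^{-1},& H_c&=U(W_u^c)'U'C_{rr}^{-1},
\end{aligned}
$$

and let $\gamma_{\min}>0$ be a lower bound for the $\gamma_i$. To make clear where this bound is used, we call $K$ *admissible* if all its $\gamma_i$ are at least $\gamma_{\min}$.

With $\mathbf 1$ the $d_v\times d_u$ matrix of ones, the hypothesis of [2, Proposition 2] is

$$
L_0:=\frac{\beta}{\gamma_{\min}}\sum_c\big(\|E_c\mathbf 1F_c'\|_1+\|G_c\mathbf 1H_c'\|_1\big)<1 .
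$$

Its conclusions are uniqueness of the solution, convergence of the iterates to the corresponding fixed point $\tilde K$, and the bound

$$
\|K^{(\tau+1)}-\tilde K\|_1\le L^\tau\,\|K^{(\tau+1)}-K^{(0)}\|_1 \tag{3}
$$

with $L=L_0$. From now on, $L$ denotes instead

$$
L=\frac{\beta\Lambda}{\gamma_{\min}},\qquad \Lambda=\sum_c\big(\|E_c\|_1\|F_c\|_1+\|G_c\|_1\|H_c\|_1\big). \tag{4}
$$

This is $L_0$ with the entries of $E_c,F_c,G_c,H_c$ replaced by their absolute values. It equals $L_0$ when those entries are nonnegative, and it is exactly the constant that appears just before the last equality in the appendix of [2].

### 2.2 The eigenproblem as a projection

On $\mathbb R^{d_v\times d_u}$, define

$$
\hat X=C_{tt}^{-1/2}XC_{rr}^{-1/2},\qquad \langle X,Y\rangle=\operatorname{tr}(\hat X'\hat Y)=\operatorname{tr}(X'C_{tt}^{-1}YC_{rr}^{-1}),\qquad \|X\|=\|\hat X\|_F .
$$

Equation (2) reads

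$$
\Psi(K)=VDU'+\beta\,\mathcal R(N(K)), \tag{5}
$$

where

$$
N(K)=C_{tt}P_tP_r'C_{rr},\qquad \mathcal R(X)=\sum_c\big(E_cXF_c'+G_cXH_c'\big).
$$

Let $x_i$ and $y_i$ be the columns of $C_{rr}^{1/2}P_r$ and $C_{tt}^{1/2}P_t$. By (1), the $x_i$ are orthonormal, $\hat K'\hat Kx_i=\gamma_i^2x_i$, and $y_i=\hat Kx_i/\gamma_i$. So (1) is a singular value decomposition:

$$
\hat K=\sum_i\gamma_i\,y_ix_i',\qquad \widehat{N(K)}=\sum_i y_ix_i'. \tag{6}
$$

The second matrix is the polar factor of $\hat K$. It does not depend on the choice of eigenvectors, and its spectral norm is at most $1$.

**Proposition 1.** *If $K$ and $K_*$ are admissible, then $\gamma_{\min}\|N(K)-N(K_*)\|\le\|K-K_*\|$.*

**Proof.** Write $N=N(K)$ and $N_*=N(K_*)$. By (6),

$$
\langle K-\gamma_{\min}N,\;N-N_*\rangle=\sum_i(\gamma_i-\gamma_{\min})(1-y_i'\hat N_*x_i)\ge0 .
$$

Adding the same inequality with $K$ and $K_*$ exchanged gives $\gamma_{\min}\|N-N_*\|^2\le\langle K-K_*,N-N_*\rangle$. Now apply Cauchy–Schwarz. $\Box$

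Geometrically, $\gamma_{\min}N(K)$ is the point of the convex set $\{X:\|\hat X\|_2\le\gamma_{\min}\}$ nearest to $K$.

### 2.3 Convergence

Let $\kappa=\sqrt{\operatorname{cond}(C_{rr})\operatorname{cond}(C_{tt})}$, where $\operatorname{cond}$ is the ratio of the largest eigenvalue to the smallest.

**Proposition 2.** *Suppose that the iterates $K^{(\tau)}$ are admissible and that $L<1$.*

*(i) The iterates converge to a matrix $\tilde K$, which is the only admissible fixed point of $\Psi$.*

*(ii) For every $n\ge1$,*

$$
\|K^{(n)}-\tilde K\|_1\le\frac{\kappa L^n}{1-L^n}\,\|K^{(n)}-K^{(0)}\|_1 .
$$

*In particular, (3) holds for all $\tau\ge0$ if $(1+\kappa)L\le1$.*

*(iii) If the data are whitened ($C_{rr}=I$, $C_{tt}=I$) and the iterates are square and invertible, then (3) holds for all $\tau\ge0$, with no further restriction on $L$.*

**Proof.** See the appendix.

When $\gamma_{\min}$ bounds the $\gamma_i$ at every solution, as in [2], part (i) says that the solution is unique. As for any eigenproblem, this means unique up to the choice of orthonormal basis in each eigenspace of (1). The product $P_tP_r'$ is unique outright.

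The invertibility in (iii) is implicit in [2]: that paper requires $P_r'C_{rr}P_r$ and $P_t'C_{tt}P_t$ to be identity matrices of sizes $d_u$ and $d_v$, which by (1) forces $K$ to be square and invertible. Parts (i) and (ii) also allow $d_u\ne d_v$ and iterates of varying rank.

## 3 Synthetic Toy Examples

We now show that both corrections are needed. Let $p,q$ be an orthonormal basis of $\mathbb R^2$ and let $J=pq'-qp'$, so that $J'=-J$ and $J^2=-I$. For parameters $w>0$ and $m$, put

$$
Z=\tfrac12[\,p,p,-p,-p,q,q,-q,-q\,],\qquad A=\operatorname{diag}(w,1),
$$

$$
U=A^{-1}Z,\qquad V=AJZ,\qquad D=Z'(mI-J)Z .
$$

The data are centered and $ZZ'=I$. Hence $C_{rr}=A^{-2}$, $C_{tt}=A^2$, and

$$
\hat X=A^{-1}XA,\qquad \hat K^{(0)}=J,\qquad \widehat{VDU'}=I+mJ .
$$

The columns of $JZ$ are those of $Z$ in another order. So, for any $x,y\in\{\pm p,\pm q\}$ and $\alpha>0$, an adjacency matrix with a single edge of weight $4\alpha$ between distinct samples realizes $E_c=\alpha Axy'A^{-1}$. In the same way, and independently, we can realize any $F_c=\alpha A^{-1}xy'A$.

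If $\hat K=sI+tJ\neq0$, then

$$
\gamma_1=\gamma_2=\sqrt{s^2+t^2},\qquad N(K)=K/\sqrt{s^2+t^2}. \tag{7}
$$

All iterates and fixed points exhibited below have this form, and we always take $\gamma_{\min}=1$. The examples therefore apply whether the symbol $\gamma$ of [2] is read as a scalar or as a diagonal matrix, and whether $\gamma_{\min}$ bounds $\gamma$ or $\gamma^2$.

### 3.1 The constant needs absolute values

Take $w=1$, $m=0$, $\beta=1$, $p=(21,20)'/29$ and $q=(-20,21)'/29$. For a sign $\varepsilon=\pm1$, use three neighbor types with

$$
(E_c,F_c)=\big(pp',\tfrac\varepsilon2qq'\big),\quad\big(qq',\tfrac\varepsilon2pp'\big),\quad\big(pq',-\varepsilon qp'\big).
$$

Then $G_c=E_c'$, $H_c=F_c'$, and

$$
\mathcal R(X)=\varepsilon\big(pp'Xqq'+qq'Xpp'-pq'Xpq'-qp'Xqp'\big)=\varepsilon\,(p'Xq-q'Xp)\,J .
$$

Every value of $\Psi$ has the form $I+tJ$. Thus $\gamma_{\min}=1$ is valid for $K^{(0)}$ and on the whole range of $\Psi$. The printed hypothesis holds, since

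$$
L_0=4\,|p'\mathbf 1q|\,\|p\|_1\|q\|_1\le 4\cdot\tfrac{41}{841}\cdot2<0.4 .
$$

By (7), however, $K^{(1)}=I+2\varepsilon J$ and

$$
\Psi(I+tJ)=I+\frac{2\varepsilon t}{\sqrt{1+t^2}}\,J .
$$

For $\varepsilon=1$, the values $t=0,\pm\sqrt3$ give **three solutions**, with different products $P_tP_r'$. For $\varepsilon=-1$, the coefficient $t$ of the iterates alternates in sign and satisfies $|t|\ge\sqrt3$, so **the iteration has no limit**.

### 3.2 The error bound needs a factor depending on the covariances

Now let $p,q$ be the standard basis, let $w$ be arbitrary, and keep only the first two neighbor types, with $\varepsilon=1$. The matrices $E_c=G_c$ and $F_c=H_c$ are diagonal, nonnegative and independent of $w$. We have $\Lambda=2$, and $\mathcal R(X)$ is the off-diagonal part of $X$.

Take $0<\beta\le\frac14$ and $m\in[1-\beta,1]$. For every $K$, the matrix $\widehat{\Psi(K)}$ is within $\beta$ of $I+mJ$ in spectral norm. Its singular values are thus at least $\sqrt{1+m^2}-\beta\ge1$. So $\gamma_{\min}=1$ is again valid, and $L=L_0=2\beta<1$.

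By (7), $\hat K^{(n)}=I+t_nJ$ for $n\ge1$, where

$$
t_1=m+\beta,\qquad t_{n+1}=m+\frac{\beta t_n}{\sqrt{1+t_n^2}} .
$$

The update is strictly increasing in $t_n$, and $t_2<t_1$. Hence the $t_n$ decrease strictly, within $[m,m+\beta]$, to a limit $\tilde t$. None of these numbers depends on $w$.

Fix any $\tau\ge0$. The number $t_{\tau+1}$ is continuous in $m$, is at most $1$ for $m=1-\beta$, and is at least $1$ for $m=1$. Choose $m$ so that $t_{\tau+1}=1$. Then $\tilde t<1$ and

$$
\|K^{(\tau+1)}-K^{(0)}\|_1=\|I\|_1=2,\qquad \|K^{(\tau+1)}-\tilde K\|_1=(1-\tilde t)\,(w+w^{-1}).
$$

Letting $w\to\infty$ shows that **(3) can fail by an arbitrarily large factor**, at any prescribed step and for arbitrarily small $L$.

Replacing the right side of (3) by $L^\tau\|K^{(0)}-\tilde K\|_1$ does not help. For $m=1-\beta/\sqrt2$ we have $\tilde t=1$, so $\|K^{(0)}-\tilde K\|_1=2$, while the left side is still unbounded in $w$.

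### 3.3 Discussion

**The earlier argument:** three steps in the appendix of [2] are invalid. The identity $P_tP_r'=\gamma^{-1}C_{tt}^{-1}KC_{rr}^{-1}$ requires all the $\gamma_i$ to be equal, by (6). Even then, the two different factors $1/\gamma$ in a difference of iterates cannot be replaced by $1/\gamma_{\min}$ inside the $L_1$-norm (Section 3.2). Finally, the last equality drops absolute values (Section 3.1). Proposition 1 takes the place of the first two steps, and (4) repairs the third.

**A weaker hypothesis:** the proof of (i) uses $\Lambda$ only to bound the spectral radius $\rho$ of $\mathcal R$. So (i) already holds when $\beta\rho<\gamma_{\min}$.

**Admissibility:** suppose that all $d=\min(d_u,d_v)$ singular values of $\widehat{VDU'}$ are at least $\sigma>0$. The appendix shows that $\|\mathcal R(X)\|\le\Lambda\|X\|$, and (6) gives $\|N(K)\|\le\sqrt d$. So the singular values of every $\widehat{\Psi(K)}$ are at least $\sigma-\beta\Lambda\sqrt d$. With a suitable $\gamma_{\min}$, Proposition 2 then applies for all small $\beta$, and every fixed point is admissible.

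## 4 Conclusion

Convergence of AA CCA follows from one projection inequality and the self-adjointness of its context term. The guarantee printed in [2] becomes true once its constant is written with absolute values and its entry-wise bound is either stated for whitened data or given the factor in Proposition 2(ii). These corrections concern the theorem only, and not the experiments of [2].

A natural next step is to treat iterations that retain only a few leading eigenvectors. Proposition 1 does not cover that case, and we expect a gap between the retained and discarded eigenvalues to be needed.

## Appendix (proof of Proposition 2)

**(i)** The triangle inequality gives

$$
\|\mathcal R(X)\|_1\le\Lambda\|X\|_\infty\le\Lambda\|X\|_1, \tag{8}
$$

so every eigenvalue of $\mathcal R$ has modulus at most $\Lambda$. By the definitions, $E_c'C_{tt}^{-1}=C_{tt}^{-1}G_c$ and $C_{rr}^{-1}F_c=H_c'C_{rr}^{-1}$. Therefore

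$$
\langle E_cXF_c',Y\rangle=\langle X,G_cYH_c'\rangle ,
$$

and $\mathcal R$ is self-adjoint. Its operator norm is thus its spectral radius, which is at most $\Lambda$. By (5) and Proposition 1,

$$
\|\Psi(K)-\Psi(K_*)\|\le L\,\|K-K_*\|\qquad\text{for admissible }K,K_*. \tag{9}
$$

The iterates therefore form a Cauchy sequence. Their limit $\tilde K$ is admissible, because singular values are continuous and $\{0\}\cup[\gamma_{\min},\infty)$ is closed. By (9), $\tilde K$ is a fixed point and is the only admissible one.

**(ii)** With $a=(\|C_{rr}\|_2\|C_{tt}\|_2)^{1/2}$, every $X$ satisfies

$$
\|X\|_\infty\le\|X\|_F\le a\|X\|\le\kappa\|X\|_F\le\kappa\|X\|_1 .
$$

By (5) and (8),

$$
\|K^{(n)}-\tilde K\|_1\le L\gamma_{\min}\,\|N(K^{(n-1)})-N(\tilde K)\|_\infty . \tag{10}
$$

By Proposition 1 and (9), the right side is at most $aL^n\|K^{(0)}-\tilde K\|$. Inequality (9) and the triangle inequality also give

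$$
a(1-L^n)\|K^{(0)}-\tilde K\|\le a\|K^{(n)}-K^{(0)}\|\le\kappa\|K^{(n)}-K^{(0)}\|_1 .
$$

This proves the stated bound. If $(1+\kappa)L\le1$, then $\kappa L\le1-L^{\tau+1}$, and taking $n=\tau+1$ gives (3).

**(iii)** It remains to sharpen the constant for whitened data. We use an eigenvector estimate, related to the bound of R.-C. Li [13], which gains a factor $2$ because the matrices are real. Gains of this kind for real polar factors are classical [14].

Let $K,K_*$ be any two of the matrices $K^{(\tau)},\tilde K$. By (6), $K=QS$ and $K_*=Q_*S_*$, where $Q=N(K)$ and $Q_*=N(K_*)$ are orthogonal and $S,S_*$ are symmetric with eigenvalues at least $\gamma_{\min}$.

Let $z$ be a complex unit eigenvector of the orthogonal matrix $O=Q_*'Q$, with eigenvalue $\lambda$, and put $y=Q_*z$. Then $\bar z'O=\lambda\bar z'$, so $\bar y'(K-K_*)z=\lambda s-s_*$, where $s=\bar z'Sz$ and $s_*=\bar z'S_*z$ are at least $\gamma_{\min}$. Since $|\lambda s-s_*|^2=(s-s_*)^2+ss_*|\lambda-1|^2$, we get

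$$
\gamma_{\min}|\lambda-1|\le\|y\|_\infty\|z\|_\infty\|K-K_*\|_1 .
$$

If $\det O=-1$, we may take $\lambda=-1$, and thus

$$
\|K-K_*\|_1\ge2\gamma_{\min}. \tag{11}
$$

If $\det O=1$, every eigenvalue $\lambda\ne1$ is nonreal, or equals $-1$ with even multiplicity. In either case we can choose $z$ orthogonal to $\bar z$, and then $y$ is orthogonal to $\bar y$. Bessel's inequality, applied to each coordinate vector, gives $\|y\|_\infty,\|z\|_\infty\le1/\sqrt2$. As $\|Q-Q_*\|_\infty\le\|O-I\|_2=\max_\lambda|\lambda-1|$, we obtain

$$
\gamma_{\min}\|Q-Q_*\|_\infty\le\tfrac12\|K-K_*\|_1 . \tag{12}
$$

Put $\delta_n=\|K^{(n)}-\tilde K\|_1$. For $n\ge1$, (10) gives $\delta_n\le2L\gamma_{\min}<2\gamma_{\min}$, so by (11) the determinants of $K^{(n)}$ and $\tilde K$ have the same sign. Then (10) and (12) give $\delta_{\tau+1}\le(L/2)^\tau\delta_1$. It suffices to show that $\delta_1\le\|K^{(\tau+1)}-K^{(0)}\|_1$.

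- If $\det K^{(0)}$ has the opposite sign, (11) gives $\|K^{(\tau+1)}-K^{(0)}\|_1\ge2\gamma_{\min}\ge\delta_1$.
- If it has the same sign, (10) and (12) give $\delta_0\ge2\delta_1$. Hence $\|K^{(\tau+1)}-K^{(0)}\|_1\ge\delta_0-\delta_{\tau+1}\ge\delta_1$.

This proves (3), even with $L/2$ in place of $L$. $\Box$
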